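# EXISTENCE FOR IMPLICIT VECTOR VARIATIONAL PROBLEMS UNDER CLOSEDNESS ALONG STRICT NETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study implicit vector variational problems in topological vector spaces, for data that are upper semicontinuous on polytopes and are either diagonally convex or satisfy a semistrict quasiconvexity condition. We show that the closedness hypothesis in the existence theorem of Ansari, Yang and Yao is needed only along nets satisfying strict inequalities, and that its coercivity hypothesis is needed only with a non-strict inequality. The solution set may then fail to be closed. Under one more closedness condition, which is automatic for a single problem, we extend the result to systems with an arbitrary index set. For one-parameter families that satisfy the corresponding hypotheses in a Hausdorff space, we obtain a continuum of solutions if the compact set in the coercivity condition is metrizable or the solution set is closed.

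## 1. INTRODUCTION

Scalar implicit variational problems were studied by Mosco [20]. In 2001, Ansari, Yang and Yao [2] introduced their vector form. It asks for a point $\bar x$ of a convex set $K$ with $F(\bar x,y)\notin-\operatorname{int}C$ for all $y\in K$, where $C$ is an ordering cone and $F$ is formed from two bifunctions. Their main existence result [2, Theorem 3.1] rests on a lemma of Chowdhury and Tan [13], which descends from the work of Brézis, Nirenberg and Stampacchia [9]. Its central hypothesis is

$$x^\alpha\to x,\quad F(x^\alpha,z)\notin-\operatorname{int}C\ \text{ for all }\alpha\text{ and all }z\in[x,y]\quad\Longrightarrow\quad F(x,y)\notin-\operatorname{int}C. \tag{1}$$

This method has been adapted to weaker coercivity, set-valued data and vector saddle points; see [15, 19, 12]. The versions known to us all retain a condition like (1), so that limits of finite-dimensional solutions are solutions. In particular, (1) makes the solution set closed. Quasimonotone problems need not have this property, and they have a separate theory based on Minty's dual problem [4, 5, 6, 11, 14].

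In this paper we show that the premise of (1) may be strengthened to $F(x^\alpha,z)\notin-C$. For scalar problems, this means that only nets with $F(x^\alpha,z)>0$ have to be tested, instead of all nets with $F(x^\alpha,z)\ge0$. It is even enough to test nets that eventually satisfy the strict inequality on every polytope. At the same time, the coercivity inequality may be non-strict. We assume upper semicontinuity on polytopes, together with diagonal convexity or a semistrict quasiconvexity condition. The resulting Theorem 3.1 strictly contains [2, Theorem 3.1]. It also applies to quasimonotone problems under the convexity and semicontinuity assumptions of Proposition 3.1. Since limits of finite-dimensional solutions need no longer be solutions, the proof confines suitable approximate solutions to shrinking enlargements of fixed polytopes.

In Section 4 we add a closedness condition, automatic for one problem, and prove the theorem for systems of any size. Earlier results on systems include [1] and, for products of quasimonotone operators, [3]. Our systems may mix quasimonotone components with components satisfying (1). We then prove a continuation theorem of Browder's type [10] in Hausdorff spaces, assuming also that the coercivity set is metrizable or the solution set is closed.

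We keep semicontinuity on polytopes throughout. Thus we do not recover those purely quasimonotone results that use only upper sign continuity.

## 2. PRELIMINARIES

All vector spaces are real. They need not be locally convex, and only Theorem 4.2 requires the Hausdorff property. An *ordered topological vector space* $(Y,C)$ is a topological vector space with a closed convex cone $C\ne Y$ such that $\operatorname{int}C\neq\emptyset$. Thus $0\notin\operatorname{int}C$ and $C+\operatorname{int}C\subset\operatorname{int}C$.

A *polytope* is the convex hull of a non-empty finite set. Its Euclidean topology is at least as fine as the induced one. For a multi-valued map $H$ we write $H^{-1}(y)=\{x:y\in H(x)\}$.

Let $K$ be a non-empty convex subset of a topological vector space $X$, let $\varphi,g:K\times K\to Y$, and put

$$F(x,y)=\varphi(x,y)+g(x,y)-\varphi(x,x)-g(x,x). \tag{2}$$

The *implicit vector variational problem* (IVVP) of [2] is to find $\bar x\in K$ such that

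$$F(\bar x,y)\notin-\operatorname{int}C\quad\text{for all }y\in K.$$

More generally, let $I$ be a non-empty set. For $i\in I$, let $K_i$ be a non-empty convex subset of a topological vector space, and let $(Y_i,C_i)$ be an ordered topological vector space. Give $K=\prod_iK_i$ the product topology. For $\varphi_i,g_i:K\times K_i\to Y_i$ put

$$F_i(x,y)=\varphi_i(x,y)+g_i(x,y)-\varphi_i(x,x_i)-g_i(x,x_i),$$

$$P_i(x)=\{y\in K_i:F_i(x,y)\in-\operatorname{int}C_i\},\qquad R_i(x)=\{y\in K_i:F_i(x,y)\in-C_i\},$$

and $S_i=\{x\in K:P_i(x)=\emptyset\}$. The *system of implicit vector variational problems* (SIVVP) is to find a point of $\bigcap_iS_i$. When $I$ is a singleton this is IVVP, and we omit the index.

A function $h:A\to Y$ is *$C$-upper semicontinuous* [5] if $\{x\in A:h(x)\in\gamma-\operatorname{int}C\}$ is open in $A$ for every $\gamma\in Y$.

Following [2], we call $F_i$ *$C_i$-diagonally convex* if $\sum_j\lambda_jF_i(x,y_j)\notin-\operatorname{int}C_i$ whenever $x_i=\sum_j\lambda_jy_j$ is a finite convex combination of points of $K_i$. We call $F_i$ *$C_i$-semistrict* if

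$$y\in P_i(x),\quad z\in R_i(x),\quad 0<t\le1\quad\Longrightarrow\quad(1-t)z+ty\in P_i(x).$$

The scalar form of this condition appears in [17]. It holds when the real function $F_i(x,\cdot)$ is quasiconvex and semistrictly quasiconvex.

We say that $F_i$ is *segmentary closed* if (1) holds for $F_i$, $C_i$ and the segments $[x_i,y]$ with $y\in K_i$. It is *segmentary quasiclosed* if it has the weaker property

$$x^\alpha\to x,\quad F_i(x^\alpha,z)\notin-C_i\ \text{ for all }\alpha\text{ and all }z\in[x_i,y]\quad\Longrightarrow\quad F_i(x,y)\notin-\operatorname{int}C_i. \tag{3}$$

A net $(x^\alpha)$ in $K$ is *$i$-strict* if, for every polytope $N\subset K_i$, we eventually have $R_i(x^\alpha)\cap N=\emptyset$. Under (3), every limit in $K$ of an $i$-strict net belongs to $S_i$.

For a polytope $N\subset K_i$ define

$$O_i(N)=\operatorname{int}_K\{x:R_i(x)\cap N\ne\emptyset\},\qquad \Sigma_i(N)=\operatorname{cl}_K\{x\in S_i:x_i\in N\},$$

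and let $Z_i$ be the closed set $K\setminus\bigcup_NO_i(N)$.

**Remark 2.1.** (a) Every $x\in Z_i$ is a limit of an $i$-strict net. Indeed, for each neighborhood $U$ of $x$ and each polytope $N\subset K_i$, choose $x^{U,N}\in U$ with $R_i(x^{U,N})\cap N=\emptyset$.

(b) The open sets $O_i(N)$ increase with $N$. Hence a compact set disjoint from $Z_i$ lies in $O_i(N)$ for all sufficiently large polytopes $N$.

We shall use the following case of the theorem of Gale and Mas-Colell [18], and include its standard proof.

**Lemma 2.1.** *Let $W=\prod_{i\in J}W_i$ be a finite product of polytopes with the Euclidean topology. Suppose that each $\Phi_i:W\to2^{W_i}$ has convex values and open fibers $\Phi_i^{-1}(y)$, and that $x_i\notin\Phi_i(x)$ for all $x$. Then some $x\in W$ satisfies $\Phi_i(x)=\emptyset$ for all $i\in J$.*

**Proof.** Otherwise finitely many sets $\Phi_{i_r}^{-1}(y_r)$ cover $W$. Let $(\beta_r)$ be a subordinate partition of unity, and define $f:W\to W$ by

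$$f(x)_i=x_i+\sum_{r:\,i_r=i}\beta_r(x)(y_r-x_i).$$

By Brouwer's theorem $f$ has a fixed point $x$. Choose $i$ with $\sum_{r:\,i_r=i}\beta_r(x)>0$. Then $x_i$ is a convex combination of points of $\Phi_i(x)$, a contradiction. □

**Lemma 2.2.** *Let $F_i$ be $C_i$-diagonally convex or $C_i$-semistrict. Suppose that, for every $y\in K_i$, the function $F_i(\cdot,y)$ is $C_i$-upper semicontinuous on every polytope of $K$. Then there is $H_i:K\to2^{K_i}$ such that:*

*(a) $H_i(x)$ is convex, contains $P_i(x)$ and does not contain $x_i$;*

*(b) $(1-t)z+ty\in H_i(x)$ whenever $z\in R_i(x)$, $y\in H_i(x)$ and $0<t\le1$;*

*(c) $H_i^{-1}(y)\cap M$ is open in $M$ for every $y\in K_i$ and every polytope $M\subset K$.*

**Proof.** In the semistrict case take $H_i=P_i$. Its values are convex because $P_i(x)\subset R_i(x)$, and the other assertions are immediate.

In the diagonally convex case, let $H_i(x)$ consist of all finite convex combinations $\sum_j\lambda_jy_j$ of points of $K_i$ for which $\sum_j\lambda_jF_i(x,y_j)\in-\operatorname{int}C_i$. Then (a) follows from the definitions, and (b) from $C_i+\operatorname{int}C_i\subset\operatorname{int}C_i$.

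For (c), let $x\in M$ and let $y=\sum_j\lambda_jy_j$ be such a combination. Put $e=-\sum_j\lambda_jF_i(x,y_j)\in\operatorname{int}C_i$. For $u$ near $x$ in $M$,

$$F_i(u,y_j)\in F_i(x,y_j)+e-\operatorname{int}C_i\quad\text{for all }j.$$

Averaging gives $\sum_j\lambda_jF_i(u,y_j)\in-\operatorname{int}C_i$, so $y\in H_i(u)$. □

## 3. EXISTENCE RESULTS

A *flag* in $K_i$ is a non-empty finite sequence $\sigma=(N^1,\dots,N^m)$ of polytopes with $N^1\subset\dots\subset N^m\subset K_i$. We associate with it the closed set

$$T_i(\sigma)=\bigcap_{k=1}^m\Big(\big(K\setminus O_i(N^k)\big)\cup\Sigma_i(N^k)\Big).$$

The next lemma is our main tool. Two ingredients of its proof are familiar. Mixing a strict inequality with a non-strict one is used in the coercivity arguments of [7, 6], and combining a constraint map with a preference map comes from the theory of abstract economies [8].

**Lemma 3.1.** *Let $J\subset I$ be finite and non-empty, and let $a\in K$. For $i\in J$, let $F_i$ satisfy the hypotheses of Lemma 2.2, and let $\sigma_i=(N_i^1,\dots,N_i^{m_i})$ be a flag in $K_i$. Then $\bigcap_{i\in J}T_i(\sigma_i)$ contains a point $x$ with $x_i\in N_i^{m_i}$ for $i\in J$ and $x_i=a_i$ for $i\notin J$.*

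**Proof.** Fix the coordinates outside $J$ at those of $a$, and omit them from the notation. In this proof polytopes carry their Euclidean topology. Take $H_i$ from Lemma 2.2 and put $L=\prod_{i\in J}N_i^{m_i}$.

Let $M=\prod_{i\in J}M_i$, where the $M_i$ are polytopes with $N_i^{m_i}\subset M_i\subset K_i$. Denote by $E(M)$ the set of $x\in L$ such that, for all $i$ and $k$,

$$x\in O_i(N_i^k)\quad\Longrightarrow\quad x_i\in N_i^k\ \text{ and }\ H_i(x)\cap M_i=\emptyset. \tag{4}$$

By Lemma 2.2(c), $E(M)$ is closed in the compact set $L$. It decreases as $M$ increases. A point common to all the sets $E(M)$ satisfies (4) with $K_i$ in place of $M_i$, and so has the required properties. It therefore suffices to prove that $E(M)\neq\emptyset$ for a fixed $M$.

Choose a Euclidean metric on $M$ and define the continuous functions

$$\rho_i^k(x)=\min\{1,\operatorname{dist}(x,M\setminus O_i(N_i^k))\},\qquad x\in M,$$

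where the distance to the empty set is $+\infty$. Thus $\rho_i^k(x)>0$ exactly when $x\in O_i(N_i^k)$. For $0<\delta<1$ put

$$W_i^k=(1-\delta)N_i^k+\delta M_i,\qquad W=\prod_{i\in J}W_i^{m_i}\subset M.$$

The polytopes $W_i^k$ increase with $k$.

For $x\in W$ let $A_i(x)=W_i^l$, where $l$ is the least $k$ with $\rho_i^k(x)\ge\delta$, and $l=m_i$ if there is no such $k$. For $y\in W_i^{m_i}$, the set

$$A_i^{-1}(y)=\{x\in W:\rho_i^k(x)<\delta\text{ for every }k\text{ with }y\notin W_i^k\}$$

is open in $W$. So is

$$V_i=\{x\in W:\rho_i^k(x)>\delta\text{ and }x_i\notin W_i^k\text{ for some }k\}.$$

Define

$$\Phi_i(x)=\begin{cases}A_i(x),&x\in V_i,\\ A_i(x)\cap H_i(x),&x\in W\setminus V_i.\end{cases}$$

The values of $\Phi_i$ are convex, and its fibers $A_i^{-1}(y)\cap(V_i\cup H_i^{-1}(y))$ are open in $W$. Moreover $x_i\notin\Phi_i(x)$. Outside $V_i$ this follows from Lemma 2.2(a). On $V_i$ we have $A_i(x)\subset W_i^k$ for some $k$ with $x_i\notin W_i^k$.

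Lemma 2.1 gives $x^\delta\in W$ at which all the $\Phi_i$ are empty. Since $A_i$ has non-empty values,

$$x^\delta\notin V_i\quad\text{and}\quad A_i(x^\delta)\cap H_i(x^\delta)=\emptyset\qquad(i\in J). \tag{5}$$

We claim that

$$\rho_i^k(x^\delta)>\delta\quad\Longrightarrow\quad x_i^\delta\in W_i^k\ \text{ and }\ H_i(x^\delta)\cap M_i=\emptyset. \tag{6}$$

The first conclusion holds because $x^\delta\notin V_i$. For the second, note that $A_i(x^\delta)=W_i^l$ for some $l$ with $\rho_i^l(x^\delta)\ge\delta$. Hence there is $z\in R_i(x^\delta)\cap N_i^l$. If $y\in H_i(x^\delta)\cap M_i$, then Lemma 2.2(b) gives

$$(1-\delta)z+\delta y\in H_i(x^\delta)\cap W_i^l,$$

contrary to (5). This proves (6).

Now let $\delta\to0$ along a sequence for which $x^\delta$ converges to some $x\in M$. Every point of $W_i^k$ is within $\delta\operatorname{diam}M_i$ of $N_i^k$, so $x\in L$. If $x\in O_i(N_i^k)$, then $\rho_i^k(x^\delta)>\delta$ eventually. Passing to the limit in (6), with the help of Lemma 2.2(c), gives (4). Thus $x\in E(M)$. □

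We can now prove our main result for IVVP.

**Theorem 3.1.** *Let $K$ be a non-empty convex subset of a topological vector space, $(Y,C)$ an ordered topological vector space, and $F$ the bifunction (2). Suppose that:*

*(i) $F$ is $C$-diagonally convex or $C$-semistrict.*

*(ii) For each $y\in K$, the function $F(\cdot,y)$ is $C$-upper semicontinuous on every polytope of $K$.*

*(iii) If a strict net converges to $x\in K$, then $F(x,y)\notin-\operatorname{int}C$ for all $y\in K$. This holds, in particular, if $F$ is segmentary quasiclosed.*

*(iv) There are a closed compact subset $B$ of $K$ and a polytope $D\subset B$ such that, for each $x\in K\setminus B$, some $y\in D$ satisfies $F(x,y)\in-C$.*

*Then $B$ contains a solution of IVVP.*

**Proof.** First, $\Sigma(N)\subset S$ for every polytope $N$. Indeed, suppose that $x\in\Sigma(N)$ and $y\in P(x)$. By (ii), $P^{-1}(y)$ contains a neighborhood of $x$ in $\operatorname{co}(N\cup\{x\})$. This neighborhood meets $S\cap N$, which is impossible.

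Next, $K\setminus B\subset O(D)$ by (iv), and $\Sigma(D)\subset B$, both because $B$ is closed. Consequently

$$T(\sigma)\subset B\quad\text{for every flag }\sigma\text{ beginning with }D. \tag{7}$$

If $B$ meets $Z$, then Remark 2.1(a) and (iii) give a solution in $B$. Otherwise, Remark 2.1(b) gives a polytope $N\supset D$ with $B\subset O(N)$. By Lemma 3.1 there is $\bar x\in T((D,N))$. Then $\bar x\in B\subset O(N)$ by (7), and hence $\bar x\in\Sigma(N)\subset S$. □

**Remark 3.1.** Theorem 3.1 contains [2, Theorem 3.1]. The two convexity assumptions there make $F$ $C$-diagonally convex [2, Remark 2.1]. Continuity of $\varphi$ and $g$ on polytopes gives our (ii), and their closedness condition is (1), which gives our (iii). Their coercivity condition is the case of (iv) in which $D$ is a point and $-C$ is replaced by $-\operatorname{int}C$.

The following consequence needs neither (iii) nor (iv). When $N$ is a point and $Y=\mathbb R$, it reduces to the known fact that local Minty solutions are solutions [4, 6].

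**Corollary 3.1.** *Assume (i) and (ii) of Theorem 3.1. Let $N\subset K$ be a polytope such that, for each $x$ in a neighborhood of $N$ in $K$, some $z\in N$ satisfies $F(x,z)\in-C$. Then $N$ contains a solution of IVVP.*

**Proof.** We have $N\subset O(N)$. Hence the point of $N\cap T((N))$ given by Lemma 3.1 lies in $\Sigma(N)\subset S$. □

Segmentary quasiclosedness also suffices under coercivity with a compact convex set of test points, of the kind used in [15].

**Theorem 3.2.** *Assume (i) and (ii) of Theorem 3.1, and let $F$ be segmentary quasiclosed. Suppose that there are a compact set $B\subset K$ and a non-empty compact convex set $D\subset K$ such that, for each $x\in K\setminus B$, some $y\in\operatorname{co}(D\cup\{x\})$ satisfies $F(x,y)\in-\operatorname{int}C$. Then $B$ contains a solution of IVVP.*

**Proof.** Every solution lies in $B$. Suppose that there is none. By (3), $y\in P(x)$ implies $x\in O([x,y])$. Hence $B\subset O(N_0)$ for some polytope $N_0$.

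The set $L=\operatorname{co}(D\cup N_0)$ is compact, being a continuous image of $[0,1]\times D\times N_0$. Each $x\in L$ belongs to $O(N_x)$ for some polytope $N_x\subset L$: take $N_0$ if $x\in B$, and otherwise take $[x,y]$ with $y$ as in the hypothesis. By compactness there is a polytope $N$ with $N\subset L\subset O(N)$. Corollary 3.1 now gives a solution, a contradiction. □

We next show that (3) also covers quasimonotone data, which may depend implicitly on the unknown. The verification is a form of Minty's argument; compare [4, 5]. We state it for one component of a system.

**Proposition 3.1.** *Let $F_i(x,y)=G(x,x_i,y)$, where $G:K\times K_i\times K_i\to Y_i$. Suppose that, for all $u\in K$ and $v,w\in K_i$:*

*(i) $G(u,v,v)=0$, and $G(u,v,\cdot)$ is convex with respect to $C_i$.*

*(ii) $G(u,\cdot,w)$ is $C_i$-upper semicontinuous on segments.*

*(iii) $G(u,v,w)\in\operatorname{int}C_i$ implies $G(u,w,v)\in-C_i$ (quasimonotonicity).*

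*(iv) The set $\{x\in K:G(x,v,x_i)\in\operatorname{int}C_i\}$ is open in $K$.*

*Then $F_i$ is segmentary quasiclosed.*

**Proof.** Let $F_i(x,y)\in-\operatorname{int}C_i$. By (ii), there is $z=(1-t)x_i+ty$, with $0<t<1$, such that $G(x,z,y)\in-\operatorname{int}C_i$. By (i),

$$(1-t)G(x,z,x_i)+tG(x,z,y)\in C_i,$$

so $G(x,z,x_i)\in\operatorname{int}C_i$. By (iv), $G(u,z,u_i)\in\operatorname{int}C_i$ for all $u$ near $x$. For these $u$, (iii) gives $F_i(u,z)\in-C_i$. Thus no net satisfies the premise of (3). □

The first example separates our hypotheses from the earlier ones.

**Example 3.1.** Give $K=[-1,1]\times\ell^2$ the weak topology, and let $Y=\mathbb R$, $C=\mathbb R_+$. For $x=(s,u)$ and $y=(t,v)$ put

$$h(x,y)=s(s-t)+\langle u,v-u\rangle,\qquad F(x,y)=\max\{0,1-\|u\|\}\,h(x,y).$$

Conditions (i) and (ii) of Theorem 3.1 clearly hold. Condition (iv) holds with $B=\{x\in K:\|u\|\le1\}$ and $D=\{0\}$. If $x^\alpha\to x$ and $F(x^\alpha,y)>0$, then $h(x^\alpha,y)>0$. Since $h(\cdot,y)$ is weakly upper semicontinuous, it follows that $F(x,y)\ge0$. Thus (3) holds.

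Every point with $\|u\|\ge1$ is a solution, whereas $(0,u)$ is not a solution when $0<\|u\|<1$. The solution set is therefore neither weakly closed nor bounded. So both the closedness and the coercivity hypotheses of [2, Theorem 3.1] fail. Nor is $F$ quasimonotone, since $F(x,y)=F(y,x)=2$ for $x=(1,0)$ and $y=(-1,0)$.

The second example shows that three natural further relaxations of Theorem 3.1 are false, even for compact $K$.

**Example 3.2.** Let $K=\{x\in\ell^2:x_n\ge0,\ \sum_{n\ge1}x_n\le1\}$, which is weakly compact. Put $x_0=1-\sum_{n\ge1}x_n$ and

$$f(x,y)=\sum_{n\ge1}2^{-n}x_{n-1}(x_n-y_n).$$

This function is affine in $y$ and jointly continuous on polytopes.

Given $x$, let $c_0=0$ and $c_n=2^{-n}x_{n-1}$ for $n\ge1$. This sequence has a positive maximum $c_k$. If $m\ge0$ is the least index with $x_m>0$, then $c_m=0$. For the $k$-th unit vector $e_k$ we obtain

$$f(x,e_k)\le(1-x_m)c_k-c_k<0.$$

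Hence none of the following three problems has a solution.

(a) Let $F=f$ and $C=\mathbb R_+$. If $x^\alpha\to x$ weakly, then $|f(x^\alpha,x)|\le\sum_{n\ge1}2^{-n}|x^\alpha_n-x_n|\to0$. So (iii) cannot be restricted to nets for which, on each polytope, $F(x^\alpha,\cdot)$ is eventually bounded below by a positive constant. No such net converges here.

(b) Let $F(x,y)=(f(x,y),-\|x-y\|)$ and $C=\mathbb R_+^2$. Then $F$ is $C$-diagonally convex and takes no value in $\operatorname{int}C$. So the requirement $F(x^\alpha,z)\notin-C$ on strict nets cannot be replaced by $F(x^\alpha,z)\in\operatorname{int}C$.

(c) Let $F=\min\{f,0\}$ and $C=\mathbb R_+$. Then $F(x,\cdot)$ is quasiconvex and there are no strict nets. So (i) cannot be replaced by quasiconvexity alone.

## 4. SYSTEMS AND CONTINUATION OF IMPLICIT VECTOR VARIATIONAL PROBLEMS

The sets $S_i$ need not be closed, so the usual finite intersection argument for systems does not apply. We select a closed subset of each $S_i$ in turn, in such a way that the remaining components can still be solved.

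**Theorem 4.1.** *Let $I$ be any non-empty set, and let $K_i$, $(Y_i,C_i)$ and $F_i$ be as in Section 2. Suppose that, for each $i\in I$:*

*(i) $F_i$ is $C_i$-diagonally convex or $C_i$-semistrict.*

*(ii) For each $y\in K_i$, the function $F_i(\cdot,y)$ is $C_i$-upper semicontinuous on every polytope of $K$.*

*(iii) Every limit in $K$ of an $i$-strict net belongs to $S_i$.*

*(iv) There are a closed compact subset $B_i$ of $K_i$ and a polytope $D_i\subset B_i$ such that $R_i(x)\cap D_i\ne\emptyset$ whenever $x_i\notin B_i$.*

*(v) $\Sigma_i(N)\subset S_i$ for every polytope $N\subset K_i$.*

*Then $B=\prod_iB_i$ contains a solution of SIVVP.*

**Proof.** The set $B$ is compact and closed in $K$. A flag $\tau$ *extends* $\sigma$ if $\sigma$ is an initial segment of $\tau$, possibly all of it. In that case $T_i(\tau)\subset T_i(\sigma)$. Put $\sigma_i^0=(D_i)$. As in (7),

$$T_i(\tau)\subset\{x:x_i\in B_i\}\quad\text{whenever }\tau\text{ extends }\sigma_i^0. \tag{8}$$

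Consider triples $(J,E,\sigma)$, where $J\subset I$, the set $E\subset B\cap\bigcap_{j\in J}S_j$ is closed in $K$, and $\sigma=(\sigma_j)_{j\notin J}$ is a family of flags extending the $\sigma_j^0$. Call such a triple *viable* if

$$E\cap\bigcap_{j\notin J}T_j(\tau_j)\ne\emptyset\quad\text{whenever }\tau_j\text{ extends }\sigma_j\text{ for all }j\notin J.$$

We use the same symbol for a family of flags and its restrictions. For $J=I$, viability means $E\ne\emptyset$, so it suffices to find a viable triple with $J=I$.

*Step 1. The triple $(\emptyset,B,\sigma^0)$ is viable.* Let $\tau_j$ extend $\sigma_j^0$ for each $j$. By (8) and Lemma 3.1, applied with $a\in B$, the closed sets $B\cap T_j(\tau_j)$ have the finite intersection property. Compactness gives the assertion.

*Step 2. If $(J,E,\sigma)$ is viable and $i\notin J$, there is a viable triple $(J\cup\{i\},E',\sigma')$ with $E'\subset E$ and $\sigma'_j=\sigma_j$ for all but finitely many $j$.*

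Write $J'=J\cup\{i\}$. By (iii) and Remark 2.1(a), $Z_i\subset S_i$. If $(J',E\cap Z_i,\sigma)$ is viable, we are done. Otherwise there are extensions $\sigma_j'$ of $\sigma_j$, for $j\notin J'$, such that

$$Q=E\cap\bigcap_{j\notin J'}T_j(\sigma'_j)$$

is disjoint from $Z_i$. Since $E\cap Z_i$ is compact, finitely many indices already give this disjointness. We may therefore take $\sigma'_j=\sigma_j$ for all the others.

The set $Q$ is compact. By Remark 2.1(b), $Q\subset O_i(N)$ for some polytope $N$ containing the last term of $\sigma_i$. Append $N$ to $\sigma_i$, call the resulting flag $\tau_i$, and put $E'=Q\cap T_i(\tau_i)$. Then $E'\subset\Sigma_i(N)\subset S_i$ by (v). If $\tau_j$ extends $\sigma'_j$ for each $j\notin J'$, then

$$E'\cap\bigcap_{j\notin J'}T_j(\tau_j)=E\cap\bigcap_{j\notin J}T_j(\tau_j)\ne\emptyset.$$

Thus $(J',E',\sigma')$ is viable.

*Step 3. Let $(J_\nu,E_\nu,\sigma^\nu)$ be a non-empty totally ordered family of viable triples, with $J_\nu$ increasing and $E_\nu$ decreasing. Put $J=\bigcup_\nu J_\nu$. If $\sigma_j^\nu=\sigma_j^0$ for all $\nu$ and all $j\notin J$, then $(J,\bigcap_\nu E_\nu,\sigma^0)$ is viable.*

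Let $\tau_j$ extend $\sigma_j^0$ for $j\notin J$. For a given $\nu$, complete this family by the flags $\sigma_j^\nu$, $j\in J\setminus J_\nu$. Viability shows that $E_\nu\cap\bigcap_{j\notin J}T_j(\tau_j)$ is non-empty. These sets are nested and closed in $B$, so they have a common point.

*Step 4. Conclusion.* Order the pairs $(J,E)$ for which $(J,E,\sigma^0)$ is viable by increasing $J$ and decreasing $E$. By Steps 1 and 3 and Zorn's lemma, there is a maximal pair $(J,E)$.

Suppose that $J\ne I$, and start a queue with one index outside $J$. At each stage remove the first index from the queue, and apply Step 2 to it and to the current triple. Then append to the queue the finitely many indices whose flags have just changed, unless they are already there. Stop if the queue becomes empty.

This produces a finite or infinite sequence of viable triples. Every index that enters the queue is treated after finitely many stages. Hence an index outside $J$ that is never treated keeps its initial flag throughout. Step 3 now gives a pair strictly larger than $(J,E)$, a contradiction. Therefore $J=I$. □

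**Remark 4.1.** Condition (v) holds if $S_i$ is closed. It also holds if, for every $y\in K_i$ and every polytope $N\subset K_i$, the function $F_i(\cdot,y)$ is $C_i$-upper semicontinuous on $\{x\in K:x_i\in N\}$. To see this, repeat the first paragraph of the proof of Theorem 3.1 with $\operatorname{co}(N\cup\{x_i\})$. In particular, (v) follows from (ii) when $I$ is a singleton.

We obtain an existence result for systems of mixed type.

**Corollary 4.1.** *Assume (i), (ii) and (iv) of Theorem 4.1. Suppose that, for each $i$, one of the following holds:*

*(a) $F_i$ is segmentary closed.*

*(b) $F_i$ is as in Proposition 3.1, and every $F_i(\cdot,y)$ is $C_i$-upper semicontinuous on $\{x\in K:x_i\in N\}$ for every polytope $N\subset K_i$.*

*Then SIVVP has a solution in $\prod_iB_i$.*

**Proof.** In both cases $F_i$ is segmentary quasiclosed, which gives (iii). Remark 4.1 gives (v). □

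Finally, we let a single problem depend on a parameter. Let $K_0=[0,1]$ and $K=K_0\times K_1$. For each $\lambda\in[0,1]$, the bifunction $(x,y)\mapsto F_1((\lambda,x),y)$ defines an IVVP on $K_1$, and $S_1$ consists of the pairs $(\lambda,x)$ for which $x$ solves this problem. Browder [10] proved the corresponding continuation theorem for fixed points of continuous maps. The device of treating the parameter as an additional unknown is taken from Solan and Solan [21].

**Theorem 4.2.** *Let $K_1$ be a non-empty convex subset of a Hausdorff topological vector space, and let $F_1$ satisfy (i)–(v) of Theorem 4.1 on $K=[0,1]\times K_1$. Put $\Gamma=S_1\cap([0,1]\times B_1)$. If $B_1$ is metrizable, or if $\Gamma$ is closed, then $\Gamma$ contains a compact connected set that projects onto $[0,1]$.*

**Proof.** Write $B=[0,1]\times B_1$. We first find a compact set $Q\subset\Gamma$ such that

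$$\text{every open set }U\supset Q\text{ contains }T_1(\sigma)\text{ for some flag }\sigma. \tag{9}$$

If $B_1$ is metrizable, then $B\setminus Z_1$ is second countable. It is therefore covered by sets $O_1(N^k)$, where $D_1=N^1\subset N^2\subset\cdots$ are polytopes. Put

$$Q=\bigcap_{k\ge1}T_1((N^1,\dots,N^k)).$$

By (8), this is a decreasing intersection of closed subsets of $B$, so (9) holds. Each point of $Q$ belongs to $Z_1$ or to some $\Sigma_1(N^k)$. Hence $Q\subset\Gamma$ by (iii) and (v).

If $\Gamma$ is closed, take $Q=\Gamma$. For an open set $U\supset Q$, the compact set $B\setminus U$ is disjoint from $Z_1$. It therefore lies in $O_1(N)$ for some polytope $N\supset D_1$. A point of $T_1((D_1,N))\setminus U$ would belong to $B\cap\Sigma_1(N)\subset\Gamma\subset U$. Thus (9) holds again.

Suppose that no component of $Q$ meets both $\{0\}\times K_1$ and $\{1\}\times K_1$. Components and quasi-components coincide in compact Hausdorff spaces [16, Theorem 6.1.23]. By compactness, $Q$ is then the disjoint union of compact sets $Q_0$ and $Q_1$, with $\lambda<1$ on $Q_0$ and $\lambda>0$ on $Q_1$.

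Since $K$ is completely regular and Hausdorff, there is a continuous function $\theta:K\to\mathbb R$ equal to $1$ on $Q_0$ and to $-1$ on $Q_1$. Take $Y_0=\mathbb R$, $C_0=\mathbb R_+$ and

$$F_0((\lambda,x),\mu)=\theta(\lambda,x)(\lambda-\mu),\qquad\mu\in[0,1].$$

This function satisfies the hypotheses of Lemma 2.2. The set $S_0$ is closed. It is disjoint from $Q$, as one sees by taking $\mu=1$ on $Q_0$ and $\mu=0$ on $Q_1$. Moreover $O_0(K_0)=K$, so $T_0((K_0))=S_0$.

By (9), some $T_1(\sigma)$ is disjoint from $S_0$. This contradicts Lemma 3.1 with $J=\{0,1\}$. Hence a component of $Q$ meets both ends. It is compact and connected, and its projection is $[0,1]$. □
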